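# Multiclass overfitting with few random bits

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who sees the accuracy of $k\le n/m$ classifiers on a test set with $n$ examples and $m$ classes can beat chance by about $\sqrt{nk/m}$ examples (Acharya and Suresh, 2019). That attack uses randomness only to pass from uniformly random labels to worst-case labels. We show that this randomness cannot be removed. For any $k$ deterministic adaptive queries, there is a test set on which the gain over chance is $O(k^3\log^{5/2}(mk))$ examples, however large $n$ is. As a result, $\Theta(\log n)$ random bits are necessary and sufficient for a gain of order $\sqrt{nk/m}$ when $k\ge2$ and $mk^5\le n^{0.99}$.

For two classes and non-adaptive queries we determine the tradeoff. The optimal deterministic gain is $(\frac14+o(1))k\log_2k$, and the optimal gain with $R$ random seeds is $\tilde\Theta(\min\{k\sqrt R,\sqrt{nk}\})$.

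## 1 Introduction

Each score reported on a test set leaks information about its labels. An analyst can combine these leaks into a classifier that does well on the test set without having learned anything about the population (Dwork et al., 2015; Blum and Hardt, 2015). We measure this effect by the *gain*: the number of correct predictions beyond the $n/m$ obtained by guessing. The overfitting bias is the gain divided by $n$.

Feldman et al. (2019) proved that $k$ accuracy queries yield a gain of at most $\tilde O(\sqrt{nk/m}+k)$. Acharya and Suresh (2019) matched this up to logarithmic factors. For $k=O(n/m)$, their argument has two parts. A deterministic algorithm gains $\Omega(\sqrt{nk/m})$ on uniformly random labels. An independent random permutation of the labels of each example then extends the guarantee to every test set.

One might hope to remove the second part. For exact reconstruction of the labels, which is the game of Mastermind, deterministic and randomized algorithms need the same number of queries up to a constant factor (Martinsson and Su, 2020; Martinsson, 2022). This suggests the following question:

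> *How much can an algorithm overfit every test set if it has few random bits, or none?*

### 1.1 Prior and new results

| Queries | Classes | Optimal gain | Source |
|---|---|---|---|
| Unlimited randomness | any $m$ | $\tilde\Theta(\sqrt{nk/m})$ | Previous work |
| Deterministic, adaptive | any $m$ | $O(k^3\log^{5/2}(mk))$ | Theorem 2 |
| Deterministic, non-adaptive | $2$ | $(\frac14+o(1))k\log_2k$, if $n\ge k\log_2k$ | Theorem 6 |
| $R$ seeds, non-adaptive | $2$ | $\tilde\Theta(\min\{k\sqrt R,\sqrt{nk}\})$ | Theorems 6 and 9 |
| Deterministic, adaptive, constant on fixed cells of logarithmic size | $2$ | $O(k\log^2n)$ | Theorem 7 |

*Table 1: Worst-case gain over chance, for $2\le k\le n/m$.*

To our knowledge, the best previous upper bound for deterministic algorithms was the general bound of Feldman et al. (2019), which grows as $\sqrt n$. Our main result is a bound that does not depend on $n$: deterministic queries made in $r$ rounds gain $O(rk^2\log^{5/2}(mk))$. Thus, for fixed $k$ and $m$, determinism reduces the bias from order $1/\sqrt n$ to $O(1/n)$. In particular, the equality of worst-case and average-case performance proved by Acharya and Suresh (2019) fails for deterministic algorithms, by an unbounded factor in the gain.

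For two classes we prove sharper bounds. Deterministic non-adaptive queries can do essentially nothing better than decode as many labels as possible and guess the rest. Non-adaptive queries need $\log_2(n/k)-O(\log\log n)$ random bits to gain $\Omega(\sqrt{nk})$, and $\log_2(n/k)+O(1)$ bits suffice. We also prove a nearly tight bound for adaptive queries that are constant on the cells of a fixed partition, which is the form of the queries in the small-$k$ algorithm of Acharya and Suresh.

We do not determine the exponent of $k$ for unrestricted adaptive queries. Our results place it between $1$ and $3$.

Randomness has been studied in neighboring settings. Cohen et al. (2026) ask whether the *mechanism* that answers adaptive queries needs randomness. Here the answers are exact, and the restriction is on the analyst. Chakrabarti and Stoeckl (2021) study the cost of determinism for finding a nonzero coordinate with linear queries.

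**Organization.** Section 2 defines the model, and Section 3 derives the bounds on random bits from the later theorems. Section 4 outlines the proofs. Sections 5, 6 and 7 treat adaptive, non-adaptive and cell-constant queries. Section 8 gives an attack with few seeds. The lemmas are proved in the appendix.

## 2 Problem formulation

The hidden labels form a sequence $z\in[m]^n$, with $m\ge2$. A *prediction* $x$ assigns a distribution $x_i$ on $[m]$ to each position $i$. Its number of matches on $P\subseteq[n]$ is
$$M_P(x,z):=\sum_{i\in P}x_i(z_i).$$
We write $M$ for the sum over all positions, and view a sequence as a prediction made of point masses. A query is a sequence $q\in[m]^n$, and its answer is $M(q,z)$. An algorithm $\mathcal A$ makes at most $k$ queries and outputs a sequence $\hat z$. Its gain is
$$\mathrm{gain}(\mathcal A):=\min_{z\in[m]^n}\mathbb E[M(\hat z,z)]-\frac nm .$$
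This is the model in which the test features are known. Our upper bounds therefore also hold when the features are hidden.

### 2.1 Rounds and seeds

An algorithm has *deterministic queries in $r$ rounds* if it submits $r\le k$ batches of queries, each determined by the earlier answers. Non-adaptive queries correspond to $r=1$, and fully adaptive queries to $r=k$. We allow the output to be random, which only strengthens our upper bounds. The marginals of the output form a prediction $x$ that is determined by the answers.

An algorithm has *$R$ seeds* if it is a mixture of $R$ algorithms with deterministic queries. We count this as $\log_2R$ random bits.

## 3 Reduction to deterministic queries

Running all the seeds in parallel turns a bound on deterministic queries into a bound on randomness.

**Corollary 1.** *Let $2\le k\le n/m$. Some algorithm with $O((n/k)\log m)$ seeds has gain $\Omega(\sqrt{nk/m})$. Conversely, for every constant $c>0$, an adaptive algorithm with $R$ seeds and gain at least $c\sqrt{nk/m}$ satisfies*
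$$\log_2R\ \ge\ \frac14\log_2\frac{n}{mk^5}-O(\log\log n).$$

*Proof.* The first claim is Theorem 9 with $b=\lfloor n/k\rfloor$. For the second, we may assume $R\le n$. Run all $R$ seeds in parallel, and then draw a seed and return its output. This algorithm has the same gain, and makes at most $Rk$ deterministic queries in $k$ rounds. Theorem 2 below gives
$$c\sqrt{nk/m}=O(R^2k^3\log^{5/2}n),$$
and solving for $R$ proves the claim. ∎

## 4 Overview of the proofs

To prove Theorem 2, we play an adversary who answers queries without first choosing $z$. The adversary would like to answer $n/m$ every time. However, the answers must be exactly consistent with some sequence, and an adaptive algorithm can expose divisibility constraints that rule out a convenient answer.

The adversary keeps most positions in a *pool* whose labels are undecided. Rounding by basic feasible solutions (Beck and Fiala, 1981; Bárány and Grinberg, 1981) labels the pool so that all the answers are nearly right. The remaining error is a short integer combination of a few fixed vectors. To cancel it exactly, the adversary reserves small *blocks* of positions, each of which can be relabeled to add one of these vectors to the answers. Reserving such structures in advance is the absorption method of Rödl et al. (2006). Exact balancing of a fixed linear system is also the subject of Kuperberg et al. (2017), who use Fourier analysis.

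Our linear system is not fixed, and a new query can make the old blocks useless. The adversary therefore takes new blocks from the pool in every round, and uses the old blocks to cancel the error that this creates. The key point is that this error can be bounded independently of the number and size of the new blocks. The number of blocks can then stay the same from round to round. Finally, the labelings of the blocks come from short random lists, so the algorithm gains little even on the blocks.

Theorem 6 uses a pigeonhole argument in the style of partial coloring (Spencer, 1985). Theorem 7 needs no adversary. It averages over inputs with a *signed* measure that imitates the infeasible input on which every cell is perfectly balanced.

## 5 Adaptive queries

**Theorem 2.** *Every algorithm $\mathcal A$ with $k$ deterministic queries in $r$ rounds satisfies*
$$\mathrm{gain}(\mathcal A)\le C\,rk^2\log^{5/2}(mk),$$
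*where $C$ is an absolute constant.*

**Notation.** Let $L:=\log(mk)$. Let $d$ be the largest integer with $2^d\le(2d+1)^k$, and let $p$ be the largest integer with $p\le4mk\ln(p+1)$. Then $k\le d=O(kL)$ and $p=O(mkL)$. Set
$$N:=(2d)^{3/2},\qquad s:=\lceil20N\rceil .$$
Given the queries $q^1,\dots,q^t$ made so far, define
$$a_i(\ell):=(\mathbb I_{q^j_i=\ell})_{j\le t}\in\{0,1\}^t,\qquad a_P(z):=\sum_{i\in P}a_i(z_i).$$
The vector of answers on $z$ is $a_{[n]}(z)$.

The first lemma supplies integer coordinates for the pool. It is the standard spanning property of a maximal dissociated set (Tao and Vu, 2006).

**Lemma 3 (Appendix A.1).** *For every $U\subseteq[n]$ there are vectors $g_1,\dots,g_d$ and maps $\phi_i:[m]\to\{-1,0,1\}^d$ such that*
$$a_i(\ell)=a_i(1)+\sum_{j=1}^d\phi_i(\ell)_j\,g_j\qquad\text{for all } i\in U,\ \ell\in[m].\tag{1}$$
*Each $g_j$ is either zero or equal to $a_i(\ell)-a_i(1)$ for some $i\in U$ and $\ell\in[m]$.*

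We call the $2d$ vectors $\pm g_j$ the *steps*. The *deviation* of a labeling $z$ of $U$ is
$$\mathrm{dev}(z):=\sum_{i\in U}\Big(\phi_i(z_i)-\frac1m\sum_{\ell}\phi_i(\ell)\Big).$$

The second lemma supplies the blocks.

**Lemma 4 (Appendix A.2).** *Every $U\subseteq[n]$ has a subset $P$, possibly empty, with $|P|\le p$ and the following property. For every $g=a_i(\ell)-a_i(\ell')$ with $i\in U\setminus P$, there is a coupling $(Z,Z')$ of two uniform labelings of $P$ such that*
$$\Pr\big(a_P(Z')=a_P(Z)+g\big)\ge\tfrac12 .$$

The third lemma is the rounding tool.

**Lemma 5 (Appendix A.3).** *Let $\mu_1,\dots,\mu_J$ be finitely supported distributions, and let $\psi_j$ map the support of $\mu_j$ to $\mathbb R^D$.*

*(a) There are distributions $\nu_j$ with $\mathrm{supp}\,\nu_j\subseteq\mathrm{supp}\,\mu_j$ such that*
$$\sum_j\mathbb E_{\nu_j}\psi_j=\sum_j\mathbb E_{\mu_j}\psi_j\qquad\text{and}\qquad\sum_j(|\mathrm{supp}\,\nu_j|-1)\le D.$$

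*(b) If every $\psi_j$ takes values in $[-1,1]^D$, there are points $y_j\in\mathrm{supp}\,\mu_j$ such that*
$$\Big\|\sum_j\big(\psi_j(y_j)-\mathbb E_{\mu_j}\psi_j\big)\Big\|_1\le D^{3/2}.$$

**The adversary.** The adversary maintains a pool $U$, coordinates $\phi$ on $U$, and a sequence $y$ consistent with all its answers. Initially $U=[n]$, $\phi=0$, and $y$ is arbitrary. Figure 1 describes one round and defines *starts*, *companions* and *split* blocks. The adversary preserves the following invariant.

> $(\star)$ Every labeling $z$ of the pool with $\|\mathrm{dev}(z)\|_1\le N$ extends to a sequence consistent with all the answers so far. Outside the pool, this extension equals $y$, except that on some unsplit blocks of the latest round the chosen start is replaced by one of its companions.

---

**Figure 1: One round of the adversary.**

1. **Blocks.** Receive the new batch of queries and update the vectors $a_i(\ell)$. Apply Lemma 4 $s$ times, each time to the part of $U$ that remains, to remove $s$ disjoint blocks. Let $U'$ be what is left. Apply Lemma 3 to $U'$ to obtain new steps $\pm g'_j$, coordinates $\phi'$, and deviation $\mathrm{dev}'$.

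2. **Lists.** Independently for each new block $P$, draw a uniform labeling $Z$ of $P$. The *starts* of $P$ are the $m$ labelings $Z+c$, obtained by adding a constant $c$ modulo $m$ to every label. For each start $u$ and each new step $g$, draw a *companion* $u^g$ from the coupling of Lemma 4, conditioned on its first component being $u$. For $g=0$, take $u^g=u$. Call $u$ *good for $g$* if $a_P(u^g)=a_P(u)+g$.

3. **Check.** Let $f_{P,g}$ be the fraction of starts of $P$ that are good for $g$. Abort if $\sum_Pf_{P,g}<s/4$ for some new step $g$.

4. **Choice of starts.** Apply Lemma 5(a) to the uniform distributions on the starts of the new blocks, with $D=3d$ and
$$\psi_P(u)=\Big(\sum_{i\in P}\phi_i(u_i),\ (\mathbb I_{u\text{ is good for }g})_g\Big).$$
Call $P$ *split* if the resulting $\nu_P$ is not a point mass. An unsplit block has one *chosen start*.

5. **Choice of labels.** For $i$ in a new block $P$, let $\mu_i$ be the law of $u_i$ under $u\sim\nu_P$, and let $\psi_i=(\phi_i,0)$. For $i\in U'$, let $\mu_i$ be uniform on $[m]$, and let $\psi_i=(\phi_i,\phi'_i)$. Apply Lemma 5(b), with $D=2d$, to obtain a labeling of $U$.

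6. **Answers.** Extend this labeling by $(\star)$ to a sequence $y'$. Answer the new batch according to $y'$, and replace $(U,\phi,y)$ by $(U',\phi',y')$.

---

The *list* of a block consists of its starts and their companions. Conditioned on the past, each of its $m(2d+1)$ entries is a uniform labeling of the block.

*Proof of Theorem 2.* We show that, with positive probability, the adversary produces a sequence on which the algorithm has small gain.

**The adversary rarely aborts.** Fix a round and a step $g$, and condition on the past. The $s$ variables $f_{P,g}$ are independent, lie in $[0,1]$, and have mean at least $1/2$. By Hoeffding's inequality, their sum is below $s/4$ with probability at most $e^{-s/8}$. Since $r\le d$ and $s\ge40d$, the probability of ever aborting is at most $2d^2e^{-5d}<1/4$.

**The invariant holds.** It is trivial before the first round. Suppose it holds before a round that does not abort.

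The cyclic shifts of a labeling have exactly uniform marginals, and Step 4 preserves the total mean of $\phi$. So in Step 5, the sum $\sum_{i\in U}\mathbb E_{\mu_i}\phi_i$ equals its value under uniform labels. Hence the labeling chosen there satisfies
$$\|\mathrm{dev}(y')\|_1\le N\qquad\text{and}\qquad\|\mathrm{dev}'(y')\|_1\le N.\tag{2}$$
The first inequality justifies the use of $(\star)$ in Step 6.

By Lemma 5(a), at most $3d$ new blocks are split, and their distributions $\nu_P$ have at most $6d$ support points in total. Step 4 also preserves each sum $\sum_Pf_{P,g}$. Therefore, for every new step $g$, at least $s/4-3d\ge2N$ unsplit blocks have a chosen start that is good for $g$. On each unsplit new block, $y'$ equals the chosen start.

Now let $z$ label $U'$, with $\|\mathrm{dev}'(z)\|_1\le N$. By (1),
$$a_{U'}(y')-a_{U'}(z)=\sum_jc_jg'_j,\qquad\text{where } c=\sum_{i\in U'}\big(\phi'_i(y'_i)-\phi'_i(z_i)\big).$$
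The vector $c$ has integer entries and equals $\mathrm{dev}'(y')-\mathrm{dev}'(z)$. So $\|c\|_1\le2N$, and the difference above is a sum of at most $2N$ steps. For each of these steps $g$ in turn, pick an unused unsplit block whose chosen start $u$ is good for $g$, and replace $u$ by $u^g$. The resulting sequence has the same answers as $y'$. This proves $(\star)$ after the round.

**There are few possible predictions.** At most $rsp$ positions ever leave the pool. Every query has mean $n/m$ under uniform labels. By (1) and (2), each answer is therefore an integer within $rsp+N$ of $n/m$. Hence the final prediction belongs to a set $\mathcal X$, not depending on the adversary's coins, with
$$\ln|\mathcal X|\le k\ln\big(2(rsp+N)+1\big)=O(kL).$$

**No possible prediction does well on the lists.** For $x\in\mathcal X$ and a block $P$, define the excess
$$e_P(x):=\max\Big\{0,\ \max_{u\text{ in the list of }P}M_P(x,u)-\frac{|P|}m\Big\}.$$
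Blocks that are never created, because of an abort, are given excess zero.

For a uniform $u$, the quantity $M_P(x,u)$ is a sum of at most $p$ independent variables in $[0,1]$, each with mean $1/m$. For $0<\lambda\le1$, each has moment generating function at most $1+(e^\lambda-1)/m\le e^{(\lambda+\lambda^2)/m}$. Put $\Lambda:=1+m(2d+1)$. Conditioned on all the lists drawn earlier,
$$\mathbb E\,e^{\lambda e_P(x)}\le\Lambda e^{\lambda^2p/m}.\tag{3}$$
Apply (3) to the $rs$ blocks in order, with $\lambda=k^{-1/2}$. By Markov's inequality and a union bound, with probability at least $3/4$, every $x\in\mathcal X$ satisfies
$$\sum_Pe_P(x)\le\sqrt k\Big(rs\big(\ln\Lambda+\tfrac p{mk}\big)+\ln(4|\mathcal X|)\Big)=O(rk^2L^{5/2}).\tag{4}$$
Next apply (3) with $\lambda=1$. With probability at least $3/4$, every $x\in\mathcal X$ satisfies
$$\max_Pe_P(x)\le\frac pm+\ln(4rs\Lambda|\mathcal X|)=O(kL).\tag{5}$$

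**The final sequence.** Fix a run that does not abort and that satisfies (4) and (5). Let $x$ be the algorithm's prediction and $U$ the final pool. Apply Lemma 5(b) to uniform labels on $U$, with $\psi_i(\ell)=(\phi_i(\ell),x_i(\ell))$ and $D=d+1$. This gives a labeling $z$ of $U$ with
$$\|\mathrm{dev}(z)\|_1\le N\qquad\text{and}\qquad M_U(x,z)\le\frac{|U|}m+N.$$
Extend it by $(\star)$. On this sequence $z$, the algorithm receives the adversary's answers and so predicts $x$.

Every unsplit block $P$, from any round, carries an entry of its list. So $M_P(x,z)\le|P|/m+e_P(x)$. On a split block, each label agrees with some start in the support of $\nu_P$. So $M_P(x,z)\le|\mathrm{supp}\,\nu_P|\,(p/m+e_P(x))$. Summing over the pool and the blocks,
$$M(x,z)-\frac nm\le N+\sum_Pe_P(x)+6dr\Big(\frac pm+\max_Pe_P(x)\Big)=O(rk^2L^{5/2}).\qquad∎$$

## 6 Non-adaptive queries

In this section and the next, $m=2$ and the labels are $\pm1$. A query $q$ reveals $\langle q,z\rangle$. We identify a prediction with its mean $x\in[-1,1]^n$, so that $M(x,z)-n/2=\langle x,z\rangle/2$.

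Let $\kappa(k)$ be the largest $t$ for which some $k$ fixed queries determine every sequence in $\{\pm1\}^t$. The classical results on coin weighing give
$$\kappa(k)=(\tfrac12+o(1))\,k\log_2k$$
(Erdős and Rényi, 1963; Lindström, 1964; Cantor and Mills, 1966; see also Jiang and Polyanskii, 2017).

**Theorem 6.** *Let $m=2$ and $k\ge2$.*

*(a) The optimal gain of $k$ deterministic non-adaptive queries lies between $\frac12\min\{n,\kappa(k-1)\}$ and $\frac12\min\{n,\kappa(k)\}$.*

*(b) Every non-adaptive algorithm with $k$ queries and $R$ seeds has gain $O(k\sqrt R\log(kR))$.*

*Proof.* **The upper bounds.** Form the matrix $A$ whose rows are the queries of all $R$ seeds. As long as some nonempty set of remaining columns has a signed sum equal to zero, remove that set. Let $S$ be the set of columns left at the end. The removed sets together give a vector $w$ with $Aw=0$ that is zero on $S$ and $\pm1$ elsewhere. The columns in $S$ satisfy no nontrivial relation with coefficients in $\{-1,0,1\}$, so they distinguish all labelings of $S$. Hence $|S|\le\min\{n,\kappa(Rk)\}$.

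Let $z=y+\xi w$, where $y$ is uniform on $\{\pm1\}^S$ and zero elsewhere, and $\xi$ is an independent uniform sign. The answers do not depend on $\xi$, so $\mathbb E\langle x,z\rangle=\mathbb E\langle x,y\rangle\le|S|$. For $R=1$, this is the upper bound in (a).

For a fixed seed, $x$ takes at most $(|S|+1)^k$ values as $y$ varies. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\langle x,y\rangle\le\sqrt{2|S|\,k\ln(|S|+1)}=O(k\sqrt R\log(kR)).$$
Averaging over the seeds proves (b).

**The lower bound.** Let $t=\min\{n,\kappa(k-1)\}$. Take $k-1$ queries that determine the first $t$ labels, and extend them by $+1$ on the other positions. The last query is the first one, negated on the first $t$ positions. Adding these two answers reveals the sum of the other $n-t$ labels. Subtract this sum from the answers and decode the first $t$ labels. Predicting the majority label on the other positions gives a gain of at least $t/2$. ∎

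## 7 Adaptive queries that are constant on cells

**Theorem 7.** *Let $m=2$ and $n\ge2$, and let $t$ be the smallest odd integer with $t\ge\log_2n$. Fix a partition of $[n]$ into cells of size at least $t$. If $\mathcal A$ makes $k$ deterministic adaptive queries, each constant on every cell, then $\mathrm{gain}(\mathcal A)=O(k\log^2n)$.*

Learning the majority label of a cell of odd size gains at least $1/2$. So the bound is tight up to the factor $\log^2n$ whenever $k\ge2$ and there are at least $k$ odd cells.

The proof uses the maximally flat filter from the theory of wavelets (Daubechies, 1988). We need a bound on it away from the real axis.

**Lemma 8 (Appendix B).** *For odd $t$, there are real weights $w(\sigma)$ on the odd integers $\sigma\in[-t,t]$ such that $F(\zeta):=\sum_\sigma w(\sigma)e^{\mathrm i\sigma\zeta}$ satisfies $F(0)=1$ and*
$$|F(\zeta)|\le1+2^{-t}\qquad\text{whenever }|\mathrm{Im}\,\zeta|\le\eta:=\frac1{20t}.$$

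*Proof of Theorem 7.* Let $G=\mathrm{gain}(\mathcal A)$. Consider the inputs in which each even cell sums to zero and the $j$th odd cell has an odd sum $\sigma_j\in[-t,t]$. Let $\Omega$ be the set of all such vectors $\sigma$. Every answer is an integer linear form in $\sigma$.

Let $\bar x_j$ be the average of the final prediction over the $j$th odd cell. Averaging over the arrangements of the labels within the cells shows that $\langle\bar x,\sigma\rangle\ge2G$ for every $\sigma\in\Omega$. Round $n\bar x$ to a nearest integer vector $v$. Since $\|\sigma\|_1\le n$, we have $\langle v,\sigma\rangle/n\ge2G-\frac12$.

Partition $\Omega$ according to the answers and the value of $\langle v,\sigma\rangle$. There are at most $T:=(n+1)^k(2n^2+1)$ parts. The answers determine both the queries and $v$. So each part has the form $H=\{\sigma\in\Omega:A\sigma=b\}$ for an integer matrix $A$, and $\langle v,\sigma\rangle/n$ has a constant value $\gamma\ge2G-\frac12$ on it.

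Define the signed measure $Q(\sigma):=\prod_jw(\sigma_j)$. Let $\xi$ have independent coordinates uniform on $[0,2\pi]$, one for each row of $A$. Since $\mathbb I_{A\sigma=b}=\mathbb E_\xi e^{\mathrm i\langle\xi,A\sigma-b\rangle}$,
$$e^{\eta\gamma}Q(H)=\sum_{\sigma\in H}Q(\sigma)e^{\eta\langle v,\sigma\rangle/n}=\mathbb E_\xi\Big[e^{-\mathrm i\langle\xi,b\rangle}\prod_jF\Big((A^\top\xi)_j-\mathrm i\eta\frac{v_j}n\Big)\Big].$$
We have $|v_j|\le n$, so Lemma 8 bounds the absolute value of the right side by $(1+2^{-t})^n\le e$. Summing over the parts,
$$1=Q(\Omega)\le\sum_H|Q(H)|\le T\,e^{1-\eta(2G-1/2)}.$$
Therefore $G\le\frac14+10t(1+\ln T)=O(k\log^2n)$. ∎

## 8 Overfitting with few seeds

We keep the staircase queries of Acharya and Suresh (2019), and replace their random permutations by a short list of patterns. The list is found by sampling, as in Newman (1991). The same pattern serves every block, so the length of the list depends on the block size and not on $n$.

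**Theorem 9.** *Let $k\ge2$, and let $b$ be an integer with $m\le b\le n/(k-1)$. The non-adaptive algorithm in Figure 2 uses $R=O(b\log m)$ seeds and no other randomness. Its gain is at least $\frac{k-1}{80}\sqrt{b/m}$.*

**Lemma 10 (Appendix C).** *For $b\ge m$, there are a multiple $R=O(b\log m)$ of $m$ and sequences $u^1,v^1,\dots,u^R,v^R\in[m]^b$ such that every $z\in[m]^b$ satisfies*
$$\frac1R\sum_{j=1}^R\max\{M(u^j,z),M(v^j,z)\}\ge\frac bm+\frac1{80}\sqrt{\frac bm}.$$

---

**Figure 2: An algorithm with $R$ seeds.**

1. Fix disjoint blocks $B_1,\dots,B_{k-1}$ of size $b$, and draw $j$ uniformly from $[R]$. Outside the blocks, use the label $1+(j\bmod m)$ in every query and in the output.
2. For $1\le i\le k$, the $i$th query is $u^j$ on each of $B_1,\dots,B_{i-1}$, and $v^j$ on each other block.
3. On $B_i$, output $u^j$ if answer $i+1$ is at least answer $i$. Otherwise output $v^j$.

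---

*Proof of Theorem 9.* Queries $i$ and $i+1$ differ only on $B_i$. So on every block, the output is the better of $u^j$ and $v^j$. Outside the blocks the output label is uniform, because $m$ divides $R$. Summing Lemma 10 over the blocks proves the theorem. ∎

For $m=2$ and $2\le k\le n/2$, take $b$ of order $\min\{R,n/k\}$, or use Theorem 6(a) if $R$ is below a constant. This gives gain $\Omega(\min\{k\sqrt R,\sqrt{nk}\})$. By Theorem 6(b) and the bound of Feldman et al. (2019), it is optimal among non-adaptive algorithms up to logarithmic factors.

## Appendix A. Tools for the adversary

### A.1 Proof of Lemma 3

Let $V=\{a_i(\ell)-a_i(1):i\in U,\ \ell\in[m]\}\subseteq\{-1,0,1\}^t$. Choose a maximal subset $\{g_1,\dots,g_{d'}\}$ of $V$ whose subset sums are all distinct. These sums lie in $\{-d',\dots,d'\}^t$. So $2^{d'}\le(2d'+1)^k$, and hence $d'\le d$.

Adding any other $v\in V$ creates two equal subset sums, exactly one of which contains $v$. Thus every vector of $V$ is a combination of the $g_j$ with coefficients in $\{-1,0,1\}$. These coefficients define $\phi$. Pad with zero vectors to reach length $d$. ∎

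### A.2 Proof of Lemma 4

Let $Z$ be uniform on $[m]^U$, and write $Y_P=a_P(Z)$. Start with $P=\emptyset$. Suppose that, for some $i\in U\setminus P$ and labels $\ell,\ell'$, the laws of $Y_P+a_i(\ell)$ and $Y_P+a_i(\ell')$ have total variation distance greater than $1/2$. Then add $i$ to $P$, and repeat.

Each addition increases the entropy of $Y_P$. Indeed, let $\rho_c$ be the law of $Y_P+a_i(c)$, and let $\bar\rho$ be the average of $\rho_1,\dots,\rho_m$. By Pinsker's inequality and the triangle inequality,
$$H(Y_{P\cup\{i\}})-H(Y_P)=\frac1m\sum_{c}\mathrm{KL}(\rho_c\|\bar\rho)\ge\frac2m\big(d_{\rm TV}(\rho_\ell,\bar\rho)^2+d_{\rm TV}(\rho_{\ell'},\bar\rho)^2\big)\ge\frac1{4m}.$$
Since $Y_P$ takes at most $(|P|+1)^k$ values, $|P|/(4m)\le k\ln(|P|+1)$. Hence $|P|\le p$.

When the process stops, $Y_P+g$ and $Y_P$ are within total variation distance $1/2$ for every $g$ in the statement. So there are copies $Y,Y'$ of $Y_P$ with $\Pr(Y'=Y+g)\ge1/2$. Draw one labeling of $P$ uniformly among those with $a_P=Y$, and another uniformly among those with $a_P=Y'$. Each is uniform on $[m]^P$, and together they form the required coupling. ∎

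### A.3 Proof of Lemma 5

The families $(\nu_j)$ with the required supports and total mean form a nonempty polytope. It is defined by nonnegativity constraints and $J+D$ equations. A vertex has at most $J+D$ nonzero coordinates, which proves (a).

For (b), draw $y_j\sim\nu_j$ independently. At most $D$ of the $\nu_j$ are not point masses. So each coordinate of the error has mean zero and variance at most $D$. The expected $\ell_1$ norm of the error is at most $D\sqrt D$, and some outcome meets this bound. ∎

## Appendix B. Proof of Lemma 8

Let $c_t^{-1}=\int_0^{\pi/2}\sin^tu\,du$, and define
$$F(\zeta)=c_t\int_\zeta^{\pi/2}\sin^tu\,du=c_t\int_0^{\cos\zeta}(1-v^2)^{(t-1)/2}\,dv.$$
This is an odd polynomial of degree $t$ in $\cos\zeta$, with real coefficients. It therefore has the required form, and $F(0)=1$.

Since $F(-\zeta)=F(\zeta)=-F(\pi-\zeta)$, it suffices to consider $\zeta=\theta+\mathrm iy$ with $\theta\in[0,\pi/2]$ and $|y|\le\eta$. On this interval $F(\theta)\ge0$, and
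$$1-F(\theta)\ge c_t\int_0^\theta\sin^tu\cos u\,du=\frac{c_t\sin^{t+1}\theta}{t+1}.$$
Taking $\theta=\pi/2$ shows that $c_t\le t+1$.

For $|v|\le\eta$, we have $|\sin(\theta+\mathrm iv)|=(\sin^2\theta+\sinh^2v)^{1/2}\le\sin\theta+2\eta$. Integrating $F'$ from $\theta$ to $\zeta$ gives
$$|F(\zeta)|\le1-\frac{c_t\sin^{t+1}\theta}{t+1}+c_t\eta(\sin\theta+2\eta)^t.$$

If $\sin\theta\ge1/5$, then $(\sin\theta+2\eta)^t\le e^{10\eta t}\sin^t\theta\le2\sin^t\theta$. Also $2\eta\le\sin\theta/(t+1)$. Hence $|F(\zeta)|\le1$.

If $\sin\theta<1/5$, then the last term is at most $(t+1)\eta\,(3/10)^t\le2^{-t}$. ∎

## Appendix C. Proof of Lemma 10

Choose all the $u^j$ and $v^j$ independently and uniformly, and fix $z$. Put $X_j=M(u^j,z)$ and $W_j=M(v^j,z)-X_j$. The $j$th maximum equals $X_j+\max\{W_j,0\}$.

The variable $W_j$ is a sum of $b$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $\tau^2=2\frac bm(1-\frac1m)\ge\frac bm\ge1$, and $\mathbb EW_j^4\le\tau^2+3\tau^4\le4\tau^4$. By the Paley–Zygmund inequality and symmetry,
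$$\Pr(W_j\ge\tau/2)\ge\frac9{128}>\frac1{15}.$$
By Hoeffding's inequality, this event occurs for at least $R/20$ indices, except with probability $e^{-R/1800}$. In that case,
$$\frac1R\sum_j\max\{W_j,0\}\ge\frac1{40}\sqrt{\frac bm}.$$

The sum $\sum_jX_j$ has distribution $\mathrm{Bin}(Rb;1/m)$. By the Chernoff bound, except with probability $e^{-R/12800}$,
$$\frac1R\sum_jX_j\ge\frac bm-\frac1{80}\sqrt{\frac bm}.$$

A union bound over the $m^b$ sequences $z$ succeeds once $R>12800\ln(2m^b)$. Since $b\ge m$, the smallest such multiple of $m$ is $O(b\log m)$. ∎
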